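# The Complexity of Quadratic Bottleneck Problems on Linear Matroids and Set Partitioning Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask on which families of feasible solutions the quadratic bottleneck problem (QBP) can be solved efficiently for all cost functions. With each family we associate an integer $\tau$, its ternary dimension, such that QBP on the family contains 3-colourability of every graph with $\tau$ vertices. For the bases of a linear matroid on $m$ elements, and in particular for spanning trees, we prove a converse: QBP can be solved in $m^{O(\tau+1)}$ time with an independence oracle. This leads to a dichotomy for minor-closed classes of linear matroids. QBP is NP-hard if the class contains all uniform matroids or all direct sums of copies of $U_{1,3}$, and it is polynomially solvable otherwise. Without linearity, exponentially many oracle calls may be needed even when $\tau\le4$. For set partitioning systems of size $n$, which include perfect matchings and paths in acyclic digraphs, QBP reduces to $n^{O(1+\tau\log n)}$ linear bottleneck and 2-satisfiability problems. For assignments it is polynomially solvable whenever $\tau$ is bounded.

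**Keywords:** combinatorial optimization; bottleneck problems; conflict constraints; matroid minors; complexity dichotomy

## 1. INTRODUCTION

Consider a set $E$ of $m\ge2$ elements, a nonempty clutter $\mathfrak F$ of feasible solutions on $E$, and a real cost $f(\{x,y\})$ for all $x,y\in E$, where $x=y$ is allowed. The quadratic bottleneck problem (QBP) is

$$\underset{S\in\mathfrak F}{\text{Minimize}}\ \max\{f(\{x,y\}):x,y\in S\}.$$

If only single elements carry costs, this is the linear bottleneck problem (LBP) of Edmonds and Fulkerson [9]. Solving LBP amounts to deciding whether given subsets of $E$ contain a feasible solution.

The pairs whose cost exceeds a threshold form a *conflict graph* $H$ on $E$, possibly with loops. A set is *stable* if it contains no edge of $H$. The *quadratic feasibility problem* asks for a stable feasible solution. It is a QBP with 0–1 costs, and binary search reduces QBP to $O(\log m)$ such problems [18].

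The assignment case of QBP goes back to Steinberg [19]. Punnen and Zhang [18] began the study of general families $\mathfrak F$. They proved NP-hardness for sets of prescribed cardinality and for spanning trees, and obtained polynomial cases by restricting the costs. Darmann et al. [7] proved related hardness results for paths, trees and matchings. For unrestricted conflicts, Zhang, Kabadi and Punnen [20] solved the spanning tree feasibility problem on cacti in polynomial time. Ćustić, Zhang and Punnen [6] asked where the boundary between easy and hard instances lies, and showed that fan-stars and ladders are already hard. Fomin et al. [10] studied stable independent sets in matroids, parameterized by solution size, for restricted conflict graphs.

In this article the costs are arbitrary and we classify the feasible families. We define the ternary dimension $\tau$ of $\mathfrak F$ and observe that QBP on $\mathfrak F$ contains every constraint problem with $\tau$ three-valued variables and pairwise constraints. Our main result, Theorem 8, solves QBP on the bases of any linear matroid in $m^{O(\tau+1)}$ time. Thus, on each individual linear matroid, the problem is at least as hard as a general constraint problem in $\tau$ variables, and no harder than exhaustive search over $O((\tau+1)\log m)$ variables.

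For minor-closed classes of linear matroids we obtain a dichotomy between polynomial solvability and NP-hardness (Theorem 14). There are just two obstructions. One is the cardinality constraint, and the other is a special spanning tree problem, so both occur within the hard cases of [18]. Linearity cannot be dropped from these results (Theorem 10). Finally, we give a weaker bound in terms of $\tau$ for set partitioning systems with an LBP oracle, and a polynomial bound for assignments with $\tau$ fixed (Theorems 16 and 17).

The main structural step, Theorem 5, holds for all matroids. It shows that $\tau$ equals, within constant factors, a parameter that measures how far the matroid is from a cactus. Two earlier results are close to it and to Section 5. Geelen and Nelson [13] described the matroids that exclude a uniform matroid and a direct sum of copies of $U_{1,2}$. Campbell et al. [5] proved that a binary matroid excluding a direct sum of copies of a planar graphic matroid is a bounded-rank perturbation of one excluding a single copy. Other borrowed ideas are credited where they are used.

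Matroid terminology follows Oxley [17]. We write $U_{k,n}$ for the uniform matroid of rank $k$ on $n$ elements, and $kU_{1,3}$ for the direct sum of $k$ copies of $U_{1,3}$. A matroid is *linear* if it is representable over some field. Our algorithm need not know the field or the representation. An oracle call or a comparison of costs counts as one step.

## 2. THE TERNARY DIMENSION

Let $L_1,\dots,L_s$ be pairwise disjoint subsets of $E$, called *lists*. A feasible solution is *admissible* if it lies in their union and has at most one element in each list. The lists form a *$d$-frame* if $L_1,\dots,L_d$ have three elements each and

- (F1) every admissible solution meets each of $L_1,\dots,L_d$;
- (F2) every transversal of $L_1,\dots,L_d$ is contained in an admissible solution.

The *ternary dimension* $\tau(\mathfrak F)$ is the largest $d$ for which a $d$-frame exists. The singletons of any feasible solution form a 0-frame. For a matroid $M$, we write $\tau(M)$ for the ternary dimension of its family of bases. Both $U_{k,3k}$ and $kU_{1,3}$ have a $k$-frame consisting of $k$ triples.

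A *ternary constraint problem* has variables with values in $\{1,2,3\}$, and forbids certain pairs of values for pairs of distinct variables. Graph 3-colourability is an example.

**THEOREM 1:** Given a $d$-frame of $\mathfrak F$ and a ternary constraint problem with at most $d$ variables, one can construct in $O(m^2)$ time a conflict graph that admits a stable member of $\mathfrak F$ if and only if the constraint problem has a solution.

**PROOF:** Identify the values of variable $j$ with the elements of $L_j$. Put a loop on every element outside the lists, join any two elements of the same list, and join every forbidden pair of values. The stable feasible solutions are the admissible solutions containing no forbidden pair. By (F1), each of them gives a solution of the constraint problem. By (F2), every solution arises in this way. □

We shall find frames by counting. Let $C_1,\dots,C_k$ be sets with union $E$, and let $\mathcal B$ be a family of subsets of $E$, each having exactly one element in every $C_i$. A *triple system* consists of an index set $J\subseteq\{1,\dots,k\}$ and three-element sets $T_j\subseteq C_j$ for $j\in J$. It is *shattered* by $\mathcal B$ if, for every choice of elements $e_j\in T_j$, some member of $\mathcal B$ contains all the $e_j$.

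Let $\sigma_i(\mathcal B)$ be the number of shattered systems with $J\subseteq\{i,\dots,k\}$. Thus $\sigma_{k+1}(\mathcal B)$ is 1 if $\mathcal B\neq\emptyset$ and 0 otherwise. Put $\mathcal B_e=\{S\in\mathcal B:e\in S\}$. The next lemma is a version of the Sauer–Shelah type arguments in [2, 11].

**LEMMA 2:** For $1\le i\le k$,

$$\sum_{e\in C_i}\sigma_{i+1}(\mathcal B_e)\le 2\sigma_i(\mathcal B).\tag{1}$$

Consequently $|\mathcal B|\le2^k\sigma_1(\mathcal B)$.

**PROOF:** Suppose a system is counted exactly $q\ge1$ times on the left. It is shattered by $\mathcal B$, and so are its $\binom q3$ extensions by three of the $q$ elements concerned. Since $q\le2\left(1+\binom q3\right)$, inequality (1) follows. Applying it for $i=1,\dots,k$ in turn gives the second statement. □

## 3. A STRUCTURE THEOREM FOR MATROIDS

In this section $M$ is an arbitrary matroid on $E$. Call a frame *exact* if its number of lists equals the rank of $M$. For this number of lists, (F1) holds automatically.

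**LEMMA 3:** If $M$ has a $d$-frame, then it has an exact $d$-frame. Further, for every $Z\subseteq E$,

$$\tau(M)\ge\tau(M|Z)+\tau(M/Z).\tag{2}$$

In particular, $\tau$ does not increase when minors are taken.

**PROOF:** Let $M$ have rank $k$, let $L_1,\dots,L_s$ be a $d$-frame, and write $L_W=\bigcup_{i\in W}L_i$. By the Rado–Perfect theorem [17, Chapter 11], the index sets of lists having an independent transversal are the independent sets of a matroid with rank function

$$U\mapsto\min_{W\subseteq U}\big(|U\setminus W|+r_M(L_W)\big).$$

This matroid has rank $k$, and its bases are the index sets used by admissible bases of $M$. By (F1), the indices $1,\dots,d$ are coloops, so $\{d+1,\dots,s\}$ has rank $k-d$. Hence some $W\subseteq\{d+1,\dots,s\}$ satisfies $r_M(L_W)+s-|W|=k$.

It follows that every admissible basis contains a basis of $L_W$. That part may be replaced by any fixed basis $Q$ of $L_W$. Replacing the lists indexed by $W$ with the singletons of $Q$ therefore gives an exact $d$-frame.

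The union of a basis of $M|Z$ and a basis of $M/Z$ is a basis of $M$. So the lists of exact frames of these two minors together form an exact frame of $M$, which proves (2). □

**LEMMA 4:** A matroid of rank $k$ with 16 disjoint bases has ternary dimension at least $k/18$.

**PROOF:** Assume $k\ge1$ and restrict to the union of the 16 bases. After $j$ independent elements have been chosen, at least $16(k-j)$ elements lie outside their closure. Hence there are at least $16^kk!$ ordered bases, and at least $16^k$ bases.

Place each element independently and uniformly in one of $k$ lists. A given basis becomes a transversal with probability $k!/k^k\ge\mathrm e^{-k}$. For some placement, the family $\mathcal B$ of transversal bases therefore has at least $(16/\mathrm e)^k$ members. By Lemma 2 it shatters at least $(8/\mathrm e)^k>2.9^k$ triple systems.

Since the lists are disjoint, a triple system is determined by its union. A set of $16k$ elements has at most $(96\mathrm e)^{k/6}<2.6^k$ subsets of size at most $k/6$. So some shattered system has more than $k/18$ triples. Shrinking the corresponding lists to these triples gives an exact frame. □

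We now pass to the dual $N=M^*$. Unless another matroid is named, $r$ and $\mathrm{cl}$ denote rank and closure in $N$. The nullity $\eta(A)=|A|-r(A)$ is nondecreasing and supermodular. For $X\subseteq E$, let $\nu(X)$ be the nullity of the simplification of $N/X$. That is, $\nu(X)$ is the number of parallel classes of nonloops of $N/X$ minus the rank of $N/X$. Define

$$\kappa(M)=\min_{X\subseteq E}\big(r(X)+\nu(X)\big).$$

Note that $\kappa(M)=0$ exactly when $M$ is a direct sum of circuits and coloops, that is, the cycle matroid of a cactus.

Given $X$, let $P_0=\mathrm{cl}(X)$ and let $P_1,\dots,P_p$ be the parallel classes of $N/X$. If $I$ is independent in $N$, then $|I|\le r(I\cup X)$, which is at most $r(X)$ plus the number of classes that $I$ meets. Writing $a^+=\max\{a,0\}$, we obtain

$$|I\cap P_0|+\sum_{i=1}^p\big(|I\cap P_i|-1\big)^+\le r(X).\tag{3}$$

**THEOREM 5:** Every matroid $M$ satisfies $\tau(M)/2\le\kappa(M)\le623\,\tau(M)$.

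**PROOF:** Write $\tau=\tau(M)$. We begin with the upper bound.

Call $Z\subseteq E$ *sparse* if $|A|\ge16\eta(A)$ for all $A\subseteq Z$. Let $Z$ be a maximal sparse set. Edmonds' packing theorem [8] states that a matroid has $c$ disjoint bases if and only if deleting any set $A$ lowers its rank by at most $|A|/c$. The minor $(N|Z)^*$ of $M$ has rank $\eta(Z)$, and deleting $A$ lowers its rank by $\eta(A)$. It therefore has 16 disjoint bases, and Lemmas 3 and 4 give

$$\eta(Z)\le18\tau.$$

Choose $X_0\subseteq Z$ to maximize $32\eta(X_0)-|X_0|$. Comparison with the empty set gives $|X_0|\le32\eta(Z)\le576\tau$. We claim that every $e\notin Z$ is spanned by $X_0$ together with at most 29 further elements of $Z$.

Since $Z\cup\{e\}$ is not sparse, some $A\subseteq Z$ satisfies $|A|+1<16\eta(A\cup\{e\})$. As $|A|\ge16\eta(A)$, this forces $e\in\mathrm{cl}(A)$ and $|A|<16\eta(A)+15$. Supermodularity, sparseness and the choice of $X_0$ give

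$$\eta(A)\le\eta(A\cap X_0)+\eta(A\cup X_0)-\eta(X_0)\le\frac{|A\cap X_0|}{16}+\frac{|A\setminus X_0|}{32}.$$

Together these inequalities yield $|A\setminus X_0|<30$, proving the claim.

Starting from $X=X_0$, repeat the following step while $N/X$ has a parallel class disjoint from $Z$. Take $e$ in that class. By the claim, $N/X$ has a circuit $C$ with $e\in C\subseteq Z\cup\{e\}$ and $|C|\le30$. By the choice of $e$, we have $|C|\ge3$. Add $C$ to $X$.

A step raises $r(X)$ by at most 29 and preserves the inclusion $X\subseteq\mathrm{cl}(X\cap Z)$. The dual of the circuit $C$ is $U_{1,|C|}$, which has a 1-frame. Hence, by (2), a step lowers $\tau((N/X)^*)$ by at least one. There are thus at most $\tau$ steps, and at the end $r(X)\le605\tau$.

At the end every parallel class of $N/X$ meets $Z$. So $\nu(X)$ is at most the nullity of $Z\setminus X$ in $N/X$. Since $X\subseteq\mathrm{cl}(X\cap Z)$, this nullity equals $\eta(Z)-\eta(X\cap Z)\le18\tau$. Therefore $\kappa(M)\le623\tau$.

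For the lower bound, take an exact $\tau$-frame and admissible bases $S_1,S_2,S_3$ that use three different elements in each of $L_1,\dots,L_\tau$. Each list contains at most one element lying in two or more of these bases, and the first $\tau$ lists contain none. The complements $I_a=E\setminus S_a$ are bases of $N$. The set $Q$ of elements lying in two or more of the $I_a$ consequently satisfies $|Q|\ge r(E)+\tau$.

Now let $X$ attain $\kappa(M)$, and put $u_i=\sum_a(|I_a\cap P_i|-1)^+$ for $i\ge1$. Then $|Q\cap P_i|\le\lfloor(3+u_i)/2\rfloor\le1+u_i$. Also $|Q\cap P_0|\le\sum_a|I_a\cap P_0|$. By (3),

$$|Q|\le p+3r(X)=r(E)+\nu(X)+2r(X).$$

Hence $\tau\le2\kappa(M)$. □

## 4. THE QUADRATIC BOTTLENECK BASIS PROBLEM

Let $M$ be linear, so that $N=M^*$ is representable over a field $\mathbb K$. A set is stable exactly when its complement is a vertex cover of $H$. So $M$ has a stable basis exactly when $H$ has a vertex cover that is independent in $N$.

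Fix $X$ attaining $\kappa=\kappa(M)$, with $P_0,\dots,P_p$ as before. For $Y\subseteq E$, call a set $J$ *$Y$-thin* if $Y\subseteq J$ and $J\setminus Y$ has no element in $P_0$ and at most one in each of $P_1,\dots,P_p$. By (3), every independent set of $N$ is $Y$-thin for some $Y$ with $|Y|\le r(X)$.

We identify sets with their incidence vectors. The $Y$-thin vertex covers are then the solutions of a 2-satisfiability formula $\varphi_Y$, and such formulas can be solved in linear time [3]. A $Y$-thin set need not be independent, however. The next lemma shows that the remaining condition has low algebraic degree.

**LEMMA 6:** Let $|Y|\le r(X)$. There is a matrix $R(x)$ with at most $\kappa$ columns, whose entries are affine functions over $\mathbb K$ of $x=(x_e)_{e\in E}$, such that a $Y$-thin set $J$ is independent in $N$ if and only if $R(J)$ has full column rank.

**PROOF:** Represent $N$ by vectors $v_e$, and let $\pi$ be the quotient map by the span of the vectors of $X$. Scale the vectors so that $\pi(v_e)$ has a common value $w_i$ on each class $P_i$, $i\ge1$. The space

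$$\Lambda=\Big\{\lambda\in\mathbb K^p:\sum_i\lambda_iw_i=0\Big\}$$

has dimension $\nu(X)$. For $\theta=(c,\lambda)\in\mathbb K^Y\times\Lambda$, put $\ell_i(\theta)=\lambda_i-\sum_{y\in Y\cap P_i}c_y$. Consider the following linear equations in $\theta$:

$$\Big(1-\sum_{e\in P_i\setminus Y}x_e\Big)\ell_i(\theta)=0\qquad(1\le i\le p),\tag{4}$$

$$\sum_{y\in Y}c_yv_y+\sum_{i=1}^p\ \sum_{e\in P_i\setminus Y}x_e\,\ell_i(\theta)\,v_e=0.\tag{5}$$

Let $R(x)$ be their matrix with respect to a fixed basis of $\mathbb K^Y\times\Lambda$. It has $|Y|+\nu(X)\le\kappa$ columns, and its entries are affine in $x$.

Let $x$ be the incidence vector of a $Y$-thin set $J$. For a solution $\theta$, equation (5) is a linear relation among the vectors of $J$. If this relation is trivial, then $c=0$ and $\ell_i(\theta)=0$ for every class met by $J\setminus Y$. By (4), $\ell_i(\theta)=0$ for the other classes too, so $\theta=0$.

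Conversely, let $\sum_{e\in J}c_ev_e=0$ be a nontrivial relation, and put $\lambda_i=\sum_{e\in J\cap P_i}c_e$. Applying $\pi$ shows that $\lambda\in\Lambda$. The vector $\theta=((c_y)_{y\in Y},\lambda)$ satisfies (4), and (5) reproduces the given relation. So $\theta$ is a nonzero solution. □

We next need to search the solutions of $\varphi_Y$ for a point at which an unknown polynomial does not vanish. The argument adapts one given for Horn formulas by Brakensiek, Gopi and Guruswami [4], who were inspired by Nägele, Sudakov and Zenklusen [16].

**LEMMA 7:** Given a satisfiable 2-satisfiability formula $\varphi$ on $E$ and an integer $D\ge0$, one can compute in $m^{D+O(1)}$ time a set $\mathcal T(\varphi,D)$ of solutions with the following property. Any polynomial of degree at most $D$, over any field, that is nonzero at some solution of $\varphi$ is nonzero at a member of $\mathcal T(\varphi,D)$.

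**PROOF:** Fix a solution $J_0$. For any solution $J$, let $\Delta(J)$ be its symmetric difference with $J_0$. The coordinatewise majority of three solutions is a solution. Taking one of the three to be $J_0$ shows that the sets $\Delta(J)$ are closed under intersection.

For each $T$ with $|T|\le D$ that is contained in some $\Delta(J)$, let $J_T$ be the solution with the least $\Delta(J_T)\supseteq T$. An element $e$ lies in $\Delta(J_T)$ exactly when no solution differs from $J_0$ throughout $T$ and agrees with $J_0$ at $e$. So $J_T$ can be found by $O(m)$ satisfiability tests. Let $\mathcal T=\mathcal T(\varphi,D)$ consist of all the $J_T$.

Let $g$ have degree at most $D$. Replace $x_e$ by $1-x_e$ for $e\in J_0$, and make the result multilinear. This gives constants $a_T$ such that, for every solution $J$,

$$g(J)=\sum_{T\subseteq\Delta(J),\ |T|\le D}a_T=\sum_{J'\in\mathcal T,\ \Delta(J')\subseteq\Delta(J)}b_{J'},$$

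where $b_{J'}$ is the sum of the $a_T$ with $J_T=J'$. If $g$ is nonzero at some solution, then some $b_{J'}$ is nonzero. For such a $J'$ with $\Delta(J')$ minimal, $g(J')=b_{J'}\ne0$. □

**Algorithm 1** The stable basis algorithm

1. **Input:** An independence oracle for a linear matroid $M$, and a conflict graph $H$.
2. For $j=0,1,2,\dots$, examine all $X$ with $|X|\le j$, until one satisfies $r(X)+\nu(X)\le j$. Set $\kappa=j$.
3. **for** each $Y\subseteq E$ with $|Y|\le r(X)$ and $\varphi_Y$ satisfiable **do**
4. $\quad$ **if** $E\setminus J$ spans $M$ for some $J\in\mathcal T(\varphi_Y,\kappa)$ **then** return a basis of $M$ contained in $E\setminus J$.
5. **end for**
6. Report that no stable basis exists.

**THEOREM 8:** For a linear matroid $M$ given by an independence oracle, QBP on the bases of $M$ can be solved deterministically in $m^{2\kappa(M)+O(1)}$ time, and hence in $m^{O(\tau(M)+1)}$ time.

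**PROOF:** Replacing $X$ by a basis of $N|X$ changes neither $r(X)$ nor $\nu(X)$. So Step 2 finds $\kappa(M)$ and a set attaining it. Any basis returned in Step 4 avoids a vertex cover and is therefore stable.

Suppose a stable basis $S$ exists. Its complement $I$ is independent in $N$ and solves $\varphi_Y$ for some $Y$ with $|Y|\le r(X)$. By Lemma 6, some square submatrix of $R(x)$ containing all the columns is nonsingular at $I$. Its determinant $g$ has degree at most $\kappa$. (If there are no columns, take $g=1$.) By Lemma 7, $g(J)\ne0$ for some $J\in\mathcal T(\varphi_Y,\kappa)$. By Lemma 6 this $J$ is independent in $N$. Thus $E\setminus J$ spans $M$, and the algorithm returns a basis.

There are $O(m^\kappa)$ sets $Y$, each requiring $m^{\kappa+O(1)}$ time. Binary search over the costs then solves QBP. The second bound follows from Theorem 5. □

The exponent must grow with $\tau$ unless FPT = W[1]. Indeed, $\tau(U_{k,m})\le k$, and the feasibility problem on $U_{k,m}$ asks for a stable set of size $k$. Under a hardness assumption, Theorems 1 and 8 also classify classes that have no closure property at all.

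**COROLLARY 9:** Assume that for some $\epsilon>0$ and all large $d$, Boolean circuits deciding 3-colourability of $d$-vertex graphs have size at least $2^{d^\epsilon}$. Let $\mathcal M$ be any class of linear matroids with descriptions of size $m^{O(1)}$ from which independence can be tested in polynomial time. Then QBP on $\mathcal M$ is solvable in quasi-polynomial time if and only if $\tau\le(\log m)^{O(1)}$ on $\mathcal M$.

**PROOF:** Sufficiency follows from Theorem 8. For necessity, fix a matroid and a $\tau$-frame. Theorem 1 turns a quasi-polynomial algorithm into a circuit of size $2^{(\log m)^{O(1)}}$ for 3-colourability on $\tau$ vertices. The assumption gives $\tau^\epsilon\le(\log m)^{O(1)}$. □

### 4.1. Nonlinear Matroids

Linearity was used only in Lemma 6. A hidden basis argument, like the one in [10], shows that it is needed.

**THEOREM 10:** For $s\ge2$, any deterministic algorithm for the quadratic feasibility problem on all matroids with $m=4s+1$ and $\tau\le4$ makes at least $2^s$ independence queries in the worst case.

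**PROOF:** We use spikes [17, Section 1.5]. A spike of rank $n\ge3$ has a tip $t$ and $n$ legs $\{x_i,y_i\}$, which are the parallel classes after $t$ is contracted. For any family $\mathcal C$ of transversals of the legs, any two of which differ in at least two legs, there is a spike whose dependent transversals are exactly the members of $\mathcal C$. These members are circuit-hyperplanes, and removing one from $\mathcal C$ changes the rank of that set only.

Let $N$ be such a spike with $n=2s$, and let $M=N^*$. The choice $X=\{t\}$ gives $\kappa(M)\le2$, so $\tau(M)\le4$ by Theorem 5.

For $j=1,\dots,s$, let $H$ join both of $x_{2j-1},x_{2j}$ to both of $y_{2j-1},y_{2j}$. It has $2^s$ vertex covers of size $n$. They are transversals, and any two differ in at least two legs. If $\mathcal C$ consists of all of them, $M$ has no stable basis. If one is omitted, its complement is a stable basis, and the independence oracle of $M$ changes on that complement only. Hence all $2^s$ complements must be queried. □

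## 5. POLYNOMIALLY SOLVABLE MINOR-CLOSED CLASSES

We now identify the minors that make $\kappa$ large. Fix $k\ge2$. The first lemma is a weak form of a result of Geelen and Kabell [12].

**LEMMA 11:** There is a function $h$, depending on $k$, such that every matroid of rank at most $\rho$ with no $U_{k,2k}$ minor is the union of at most $h(\rho)$ sets of rank less than $k$.

**PROOF:** One set suffices if the rank is less than $k$. For rank $\rho\ge k$, extend a basis to a maximal set $Q$ on which the matroid is uniform. Then $|Q|<\rho+k$. By maximality, every element is spanned by $\rho-1$ elements of $Q$. So at most $2^{\rho+k}$ hyperplanes cover the matroid, and induction applies to each. □

Let $\chi(M)$ be the largest $d$ for which there are sets $\emptyset=F_0\subseteq F_1\subseteq\dots\subseteq F_d\subseteq E$ such that each $(M|F_i)/F_{i-1}$ has a $U_{1,3}$ minor. Having such a minor is equivalent to having a cocircuit with at least three elements. Concatenating chains gives

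$$\chi(M)\ge\chi(M|Z)+\chi(M/Z).\tag{6}$$

**LEMMA 12:** If $M$ has no $U_{k,2k}$ minor, then $\kappa(M)$ is bounded by a function of $k$ and $\chi(M)$.

**PROOF:** Put $\chi=\chi(M)$, $K=k(\chi+1)$ and $\ell=2k\,h(K)$. In $N$, repeatedly contract a circuit with between 3 and $\ell$ elements, for as long as one exists. By (6) this happens at most $\chi$ times. The contracted set $X$ has at most $\ell\chi$ elements, and every circuit of the simplification of $N/X$ has more than $\ell$ elements. It suffices to show that $\nu(X)<K$.

Otherwise the simplification has a restriction of nullity exactly $K$. Its dual $M_0$ is a minor of $M$ of rank $K$, all of whose cocircuits have more than $\ell$ elements.

Any contraction $M_1$ of $M_0$ with positive rank contains such a cocircuit, and so has more than $\ell$ nonloops. By Lemma 11, more than $2k$ of them form a set $Y$ of rank less than $k$ in $M_1$. The fundamental cocircuits of $M_1|Y$ with respect to a basis cover $Y$, so one of them has at least three elements. By (6), $\chi(M_1)\ge1+\chi(M_1/Y)$.

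Starting from $M_0$, this contraction can be performed $\chi+1$ times, since it lowers the rank by less than $k$. Hence $\chi(M_0)>\chi$, a contradiction. □

A *staircase* of length $d$ is a matroid whose ground set is partitioned into triples $T_1,\dots,T_d$, such that every transversal is a basis and $T_1\cup\dots\cup T_i$ has rank $i$ for each $i$. This is the analogue for triples of the triangular pairs of [13]. Contracting one element of a triple and deleting the other two leaves a staircase.

**LEMMA 13:** If $M$ has no $U_{k,2k}$ minor and $\chi(M)$ is sufficiently large in terms of $k$ and $q$, then $M$ has a $qU_{1,3}$ minor.

**PROOF:** Take a chain $F_0,\dots,F_d$ with $d=\chi(M)$. In $(M|F_i)/F_{i-1}$, let $T_i$ be three elements of a cocircuit, and let $Q_i$ be a basis of the complementary hyperplane. Adding any element of $T_i$ to $Q_i$ gives a basis of this minor. Hence contracting all the $Q_i$ and restricting to the union of the $T_i$ produces a staircase of length $d$.

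Write $T_i=\{b_i,y_i,z_i\}$ and $a=2k-1$, and assume $d>a$. Contracting all $b_i$ with $i>a$ leaves a matroid of rank $a$. Cover it by $h(a)$ sets of rank less than $k$. There are $n\ge(d-a)/h(a)^2$ indices $i>a$ for which the $y_i$ lie in a common set of the cover, and the $z_i$ also lie in a common set. For every other $i>a$, contract $b_i$ in the staircase and delete $y_i,z_i$.

The result is a staircase $M_1$ of length $a+n$. The union $B$ of its last $n$ triples has rank at most $n+2k-2<a+n$, and so does not span $M_1$. Let $T_j$ be the first triple not spanned by $B$. Then $j\le a$. Let $M_2$ be obtained by contracting $T_1,\dots,T_{j-1}$. In $M_2$, the set $T_j$ consists of three parallel nonloops outside the closure of $B$. Thus

$$M_2|(T_j\cup B)\cong U_{1,3}\oplus(M_2|B).$$

Add the $n$ triples of $B$ in order. In $M_2|B$, no element of a triple is spanned by the preceding triples, so each raises the rank by at least one. The total rank is at most $n+2k-2$. Hence at least $n-2k+2$ triples raise it by exactly one, and each of these becomes a $U_{1,3}$ when its predecessors are contracted. Therefore $\chi(M_2|B)\ge n-2k+2$. This tends to infinity with $d$, and the lemma follows by induction on $q$. □

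**THEOREM 14:** Let $\mathcal M$ be a minor-closed class of linear matroids.

(a) If $\mathcal M$ contains all uniform matroids, or $kU_{1,3}$ for all $k$, then $\tau$ is unbounded on $\mathcal M$ and QBP on $\mathcal M$ is NP-hard, even with 0–1 costs.

(b) Otherwise $\tau$ is bounded on $\mathcal M$, and QBP on $\mathcal M$ is solvable in polynomial time with an independence oracle.

**PROOF:** For (a), apply Theorem 1 to the explicit $k$-frame of $U_{k,3k}$ or $kU_{1,3}$. This reduces 3-colourability of $k$-vertex graphs to QBP.

In case (b), $\mathcal M$ omits both $U_{k,2k}$ and $kU_{1,3}$ for some $k\ge2$. Lemma 13 bounds $\chi$ on $\mathcal M$, and Lemma 12 then bounds $\kappa$. The result follows from Theorems 5 and 8. □

To *triple* a graph is to replace each edge by three parallel edges.

**COROLLARY 15:** Let $\mathcal G$ be a class of connected multigraphs that is closed under connected minors. The quadratic bottleneck spanning tree problem on $\mathcal G$ is NP-hard if $\mathcal G$ contains all tripled stars or all tripled paths. Otherwise it is polynomially solvable.

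**PROOF:** Tripling a tree with $q$ edges gives the cycle matroid $qU_{1,3}$, which proves hardness. Conversely, graphic matroids are linear and have no $U_{2,4}$ minor. If the cycle matroid of a connected graph has a $qU_{1,3}$ minor, then the graph has a tripled $q$-edge tree as a minor. A large tree contains a long path or a large star. So Theorem 14(b) applies in the remaining case. □

The fan-stars of [6] have large tripled stars as minors, and the ladders have long tripled paths as minors.

## 6. MATCHINGS, PATHS AND ASSIGNMENTS

A *set partitioning system* is given by sets $C_1,\dots,C_k$ with union $E$. Its feasible solutions are the sets having exactly one element in every $C_i$, and its size is $n=m+k$. Perfect matchings are obtained by taking the $C_i$ to be the vertex stars of a graph. The $s$–$t$ paths of an acyclic digraph are obtained by deleting vertices that lie on no such path and taking the cuts between consecutive positions of a topological order.

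The next proof uses the covering method of Alon et al. [2] and Gao et al. [11]. Albert et al. [1] recently combined a covering of this kind with 2-satisfiability to 3-colour graphs of diameter two.

**THEOREM 16:** QBP on a set partitioning system of size $n$ and ternary dimension $\tau$ can be solved in $n^{O(1+\tau\log n)}$ time with an oracle for LBP.

**PROOF:** Suppose $\mathfrak F$ shatters the triple system $(T_j)_{j\in J}$. Then $T_i\cap C_j=\emptyset$ for distinct $i,j\in J$, since an element of this intersection could not occur in a solution with a different element of $T_j$. So the triples, together with the singletons outside $\bigcup_{j\in J}C_j$, form a $|J|$-frame. Thus $|J|\le\tau$, and

$$\sigma_1(\mathfrak F)\le(km^3+1)^\tau\le n^{4\tau}.$$

One oracle call decides whether some solution contains a given set $W$: delete each element that shares some $C_i$ with a different element of $W$, and ask whether a solution remains. Let $\mathfrak F_W$ denote the family of solutions containing $W$. We can compute $\sigma_i(\mathfrak F_W)$ in $n^{O(\tau+1)}$ time by testing triple systems in order of size, stopping at the first size for which none is shattered.

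For $Y\subseteq E$, define sets $D_i\subseteq C_i$ as follows. Start with $W=\emptyset$ and process $i=1,\dots,k$. Let $D_i$ consist of the two elements $e\in C_i$ with the largest values of $\sigma_{i+1}(\mathfrak F_{W\cup\{e\}})$, breaking ties by a fixed order. If $|C_i|=1$, take $D_i=C_i$. If $Y$ meets $C_i\setminus D_i$, take the first element $e$ of this intersection, reset $D_i$ to $\{e\}$, and add $e$ to $W$.

Run this procedure with $Y$ equal to a feasible solution $S$. The output satisfies $S\cap C_i\subseteq D_i$ for all $i$. The quantity $\sigma_i(\mathfrak F_W)$ never increases, and it stays positive because $W\subseteq S$. At a reset, the chosen $e$ has at most the third largest value, so by (1) the quantity is multiplied by at most $2/3$. The final set $W$ therefore satisfies

$$|W|\le\log_{3/2}\sigma_1(\mathfrak F)=O(\tau\log n).$$

Running the procedure with this final set in place of $S$ makes the same resets and gives the same output.

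It thus suffices to try all sets $Y$ with $|Y|\le\log_{3/2}\sigma_1(\mathfrak F)$. For each output we seek a stable set that has exactly one element in each $D_i$ and none in any $C_i\setminus D_i$. As $|D_i|\le2$, this is a 2-satisfiability problem. □

For assignments, the factor $\log n$ in the exponent can be removed at the price of a worse dependence on $\tau$. We use two known results on digraphs. A *haven* of order $w$ assigns to each set $Y$ of fewer than $w$ vertices a strong component $\beta(Y)$ of the digraph with $Y$ deleted, so that $\beta(Y)\subseteq\beta(Y')$ whenever $Y'\subseteq Y$. Such a haven forces directed tree-width at least $w-1$ [14]. Directed tree-width above a computable function of $g$ forces a cylindrical grid of order $g$ as a butterfly minor [15].

**THEOREM 17:** There is a computable function $\psi$ such that QBP on the perfect matchings of a bipartite graph $G$ with $m$ edges and ternary dimension $\tau$ can be solved in $O(m^{\psi(\tau)})$ time.

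**PROOF:** Call a digraph *branching* if it is strongly connected and has more arcs than vertices. We claim that there is a computable nondecreasing function $\gamma$ with the following property. In a digraph $D$ without $q$ vertex-disjoint branching subdigraphs, some set of at most $\gamma(q)$ vertices meets every branching subdigraph.

Put $\gamma(1)=0$ and let $q\ge2$. A cylindrical grid of order $2q$ contains $q$ disjoint branching subdigraphs, each formed by two consecutive concentric cycles and the arcs between them. Having $q$ such subdigraphs is preserved when a butterfly contraction is undone. Hence there is a $w$, computable from $q$, such that $D$ has no haven of order $w$.

If $D-Y$ had exactly one branching strong component for every $Y$ with $|Y|<w$, these components would form such a haven. So for some such $Y$ there are either none, or between 2 and $q-1$. In the latter case none of them contains $q-1$ disjoint branching subdigraphs. The claim follows with $\gamma(q)=w+q\gamma(q-1)$.

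Let $q$ be one more than the size of a largest triple system shattered by the perfect matchings of $G$. By the proof of Theorem 16, $q\le\tau+1$, and $q$ can be computed in $m^{O(\tau+1)}$ time. For a perfect matching $S$, form $D$ by directing the other edges from left to right and contracting the edges of $S$. The directed cycles of $D$ correspond to the $S$-alternating cycles of $G$.

A branching subdigraph has a vertex with two outgoing arcs, each on a directed cycle of that subdigraph. The corresponding left vertex of $G$ can therefore be matched by any of three edges, without changing $S$ outside the subdigraph. So $q$ disjoint branching subdigraphs would give a shattered system of $q$ triples, which is impossible.

By the claim, some $Y\subseteq S$ with $|Y|\le\gamma(q)$ leaves only cycles and single vertices as strong components of $D-Y$. Equivalently, each vertex of $G$ lies on at most two edges that belong to perfect matchings containing $Y$.

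Try all edge sets $Y$ with $|Y|\le\gamma(q)$, and test this degree condition by matching computations. When it holds, finding a stable perfect matching containing $Y$ is a 2-satisfiability problem. Every stable perfect matching is covered by one of these problems. □

## 7. CONCLUSION

On a linear matroid, QBP can be solved in $m^{O(\tau+1)}$ time, and it contains every ternary constraint problem with $\tau$ variables. For minor-closed classes of linear matroids or of graphs, this determines the boundary between polynomial solvability and NP-hardness. The same parameter gives weaker bounds for set partitioning systems and assignments.

Three questions remain open. For classes of linear matroids that are not minor-closed, our bounds leave a factor $\log m$ in the exponent and so do not identify all polynomial cases. We do not know whether bounded $\tau$ gives polynomial time for perfect matchings in nonbipartite graphs. Finally, our methods do not cover paths in general graphs or knapsack constraints.
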